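# When Mobile Crowdsourcing Meets Traffic Jams: Worst Trips and Selective Path Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

In the crowdsourced congestion game of Li and Duan, a risky path multiplies its latency by a hidden random coefficient, and the platform learns about this coefficient only from the users it sends there. Existing analyses concern expected social cost. We ask how long the worst of $T$ trips is, and how much the users' reports can shorten it. For myopic routing with bounded mean latencies, we prove that the worst trip has latency $T^{1/\kappa_a+o(1)}$, where $\kappa_a$ depends neither on the accuracy of the reports nor on the number of paths. We then determine the largest share of traffic that any policy can put on the risky paths while keeping every trip below $T^\theta$. This share has an explicit formula and is attained by selective path closure (SPC). With one or two risky paths, it jumps to one at an exponent $1/\kappa_q<1/\kappa_a$, which tends to zero as reports become exact. Finally, when traffic conditions are nonnegatively correlated, SPC strictly lowers the myopic exponent, with no asymptotic loss in average latency and with vanishing gains from disobedience.

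## 1 Introduction

Navigation platforms learn road conditions from the users they route. A user on an uncertain path supplies a report, but also adds congestion and may run into a jam. Li, Courcoubetis, and Duan (2019) and Meigs et al. (2020) study recommendations that make selfish users collect such information. Li and Duan (2023) introduce a model in which congestion persists and can grow, and propose selective information disclosure to control its price of anarchy (PoA). Later works treat simultaneous arrivals, longer networks and queues (Li and Duan 2024, 2025; Li, Duan, and Shroff 2026). However, these works evaluate expected total cost or utility, to which a rare disastrous trip contributes little.

Maximum latency is a classical objective in static routing (Koutsoupias and Papadimitriou 1999; Roughgarden 2004). In probability theory, random linear recursions are known to have power-law tails (Kesten 1973; Roitershtein 2007), and their extremes are well understood (de Haan et al. 1989; Karlin and Dembo 1992). These results describe the largest jam that forms. A platform also decides whether anyone enters that jam, and it stops observing a path when it stops using it. In control theory, Ranade and Sahai (2017) quantify the value of side information under multiplicative noise, but for stabilizing a continuously observed system.

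Our question is how far crowdsourcing can protect the unluckiest user while the risky paths remain in service. To our knowledge it has not been studied. Our contributions are as follows.

- *Worst trips under existing policies:* Sections 2 and 3 set up the problem. In Section 4, we prove that the myopic policy has the same worst-trip exponent as round-robin routing without reports. On two paths, so does the socially optimal policy.
- *Exact trade-off between traffic share and worst trip:* In Section 5.1, we prove matching upper and lower bounds for every number of paths. The converse covers all adaptive randomized policies, whatever incentives implement them.
- *Improvement at no average cost:* In Section 5.2, we add rare hidden closures to myopic routing. The worst trip shrinks by a power of $T$, while average latency and incentives are asymptotically preserved.

## 2 System Model

### 2.1 Dynamic Congestion Model

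We use the network of Li and Duan (2023), with safe path $0$ and risky paths $1,\dots,N$. At each time $t\ge1$, one user takes path $\pi(t)$ and experiences latency $\ell_{\pi(t)}(t)$. The network starts empty. Normalizing a user's added latency to one, we have
$$\ell_i(t+1)=\alpha_i(t)\ell_i(t)+\mathbf 1\{\pi(t)=i\}.$$
On the safe path $\alpha_0(t)=\alpha$, so $\ell_0(t)\le M:=1/(1-\alpha)$. The risky coefficients are independent stationary Markov chains on $\{\alpha_L,\alpha_H\}$, with common positive transition probabilities $q_{LL},q_{LH},q_{HL},q_{HH}$. We assume
$$0<\alpha_L<\alpha<1<\alpha_H,\qquad \mu:=\mathbb E\log\alpha_i(t)<0,$$
so that jams can grow but an unused path eventually clears. Write $h=\log\alpha_H$. Solving the recursion gives
$$\ell_i(t)=\sum_{s<t:\,\pi(s)=i}A_i(s,t),\qquad A_i(s,t)=\prod_{s<r<t}\alpha_i(r).\tag{1}$$

### 2.2 Crowdsourcing Model

Each risky path has a potential hazard report $y_i(t)\in\{0,1\}$ in every slot. Given the coefficients, these reports are independent. A report equals $1$ with probability $p_H$ in state $H$ and $p_L$ in state $L$, where $0<p_L<p_H<1$. The platform sees $y_i(t)$ only if $\pi(t)=i$.

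Let $\mathcal F_t$ be generated by an independent random seed and the reports seen before $t$. A *policy* chooses $\pi(t)$ from $\mathcal F_t$ and may depend on the horizon $T$.

## 3 Problem Formulation for the Worst Trip

The *myopic policy* minimizes $m_i(t)=\mathbb E[\ell_i(t)\mid\mathcal F_t]$ over $i$, with a fixed rule for ties. A *socially optimal policy* is a deterministic minimizer of $\mathbb E\sum_t\rho^t\ell_{\pi(t)}(t)$, where $0<\rho<1$. We evaluate a policy by its worst trip and its risky share:
$$W_T=\max_{t\le T}\ell_{\pi(t)}(t),\qquad f_T=\frac1T\,\#\{t\le T:\pi(t)\ne0\}.$$
Both quantities matter, since giving up the risky paths trivially ensures $W_T\le M$. All model parameters are fixed, and "w.h.p." means with probability tending to one as $T\to\infty$.

For one risky path, let $A_n$ be the product of its first $n$ coefficients. Define the *annealed* and *quenched* growth rates
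$$\Lambda_a(k)=\lim_n\frac1n\log\mathbb E[A_n^k],\qquad 
\Lambda_q(k)=\lim_n\frac1n\mathbb E\log\mathbb E[A_n^k\mid y(1),\dots,y(n)].$$
The first describes an unobserved path. It is the logarithm of the Perron root of the $2\times2$ matrix $(q_{uv}\alpha_v^k)$. The second describes a continuously observed path whose reports look ordinary.

**Lemma 1.** *Both limits exist and are convex and continuously differentiable. They have unique positive zeros $\kappa_a$ and $\kappa_q$, and $\kappa_a<\kappa_q<\infty$. Moreover, $\kappa_q\to\infty$ as $(p_L,p_H)\to(0,1)$.*

The number $\kappa_a$ is the classical Kesten exponent and does not involve the reports. The condition $\kappa_a>1$ says that a constantly used path has bounded mean latency.

## 4 Worst Trips under Myopic and Socially Optimal Policies

A policy has *bounded rests* if, for some constant $R$, it always uses every risky path at least once in any $R$ consecutive slots.

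**Lemma 2.** *If $\kappa_a>1$, the myopic policy has bounded rests for every $N$. For $N=1$, so does every socially optimal policy.*

Li and Duan's platform publishes a different estimate from $m_i(t)$, obtained by replacing each coefficient in the recursion with its current posterior mean. Myopic routing on that estimate also has bounded rests, provided $\mathbb E\alpha_i(t)<1$ (Appendix B).

**Proposition 1.** *For every $\varepsilon>0$, every policy has $W_T\le T^{1/\kappa_a+\varepsilon}$ w.h.p. Every policy with bounded rests has $W_T\ge T^{1/\kappa_a-\varepsilon}$ w.h.p.*

Thus the policies of Lemma 2 have the worst possible exponent, and neither better reports nor additional paths improve it. After an alarming report, they wait only until the expected latency is small again. A jam that keeps growing is therefore revisited throughout its life.

## 5 Selective Path Closure

To do better, a platform must sometimes avoid a path that is almost certainly clear. For a target exponent $\theta>0$, define
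$$b(\theta)=\sup_{k>\kappa_q}\frac{k\theta-1}{\Lambda_q(k)},\qquad 
g(\theta)=\inf_{0<k<\kappa_a}\frac{1-k\theta}{-\Lambda_a(k)}.\tag{2}$$
To interpret them for $\theta<1/\kappa_q$, call a stretch of time dangerous if it multiplies latency by $T^\theta$ with probability at least about $1/T$. Then $b\log T$ is the shortest dangerous stretch with ordinary reports, and $g\log T$ is the longest dangerous stretch without reports.

**Definition 1 (Selective Path Closure).** Fix $\theta,k,\eta>0$ and $g'>\max\{g(\theta),0\}$, and let $D=\lceil g'\log T\rceil$.

1. Before seeing any report, the platform marks disjoint intervals of length $O(\log^2T)$, called *runs*, and opens some risky paths in each. At least $D$ slots separate two runs that open the same path. Outside runs, it recommends path $0$.
2. Within a run, a base rule chooses among path $0$ and the open paths. It uses only the seed and the earlier reports of that run, denoted $\mathcal F_t^{\rm run}$.
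3. Before each decision, the platform computes for each open path
$$Z_i(t)=\sum_{s<t\text{ in this run}:\,\pi(s)=i}\mathbb E\big[A_i(s,t)^k\mid\mathcal F_t^{\rm run}\big].$$
If some $Z_i(t)>T^{k\theta-1-\eta}$, it raises an *alarm* and recommends path $0$ for the remainder of the run.

Each user is shown only his own recommendation.

The score $Z_i(t)$ is the expected latency created by the run when all coefficients are raised to the power $k$. It is in the spirit of change detection with an exponential delay penalty (Poor 1998).

**Lemma 3.** *Every SPC policy has $W_T\le T^\theta$ w.h.p.*

### 5.1 The Exact Trade-off

Define
$$F(\theta)=\begin{cases}\min\Big\{1,\ \dfrac{N\,b(\theta)}{b(\theta)+g(\theta)}\Big\},&0<\theta<1/\kappa_q,\\[2mm] 1,&\theta>1/\kappa_q.\end{cases}$$

**Theorem 1.** *Let $\theta>0$, $\theta\ne1/\kappa_q$, and $\varepsilon>0$.*

*(i) Every policy satisfies $\Pr\big(f_T\ge F(\theta)+\varepsilon\text{ and }W_T\le T^\theta\big)\to0$.*

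*(ii) Some SPC policy has $f_T\ge F(\theta)-\varepsilon$ and $W_T\le T^\theta$ w.h.p.*

Below the threshold, the optimal policy uses each path for about $b\log T$ slots and rests it for at least about $g\log T$ slots. The difficulty is to exclude adaptive patterns of shorter rests. We do so with a clock that runs at speed $1/b$ during use and $1/g$ during rest. Two visits at clock distance $\log T$ enclose a dangerous stretch, whatever happens between them. Since a set avoiding one distance has density at most $1/2$, the path's share is at most $b/(b+g)$.

Let $\theta_N=\inf\{\theta:F(\theta)=1\}$ be the best exponent when the risky paths carry nearly all traffic.

**Corollary 1.** *For $\theta<1/\kappa_q$ we have $b(\theta)<g(\theta)$, so $\theta_1=\theta_2=1/\kappa_q$. For all sufficiently small $\theta$, we have $b(\theta)=\theta/h$, and Theorem 1(ii) is achievable without reading any report. As $N\to\infty$,*
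$$N\theta_N\to\frac{h}{\max_{k>0}(-\Lambda_a(k))}.$$

A second risky path therefore does not improve the exponent at all. With one risky path, serving 51% of the users forces the same exponent as serving 99%. With many paths, the exponent falls like $1/N$, but the reports no longer affect it.

For example, take the parameters of Fig. 2 in Li and Duan (2023): $\alpha_L=0.2$, $\alpha_H=1.2$, $q_{LL}=q_{HH}=0.5$, $p_L=0.3$ and $p_H=0.8$. Then $\Lambda_a(k)=\log\frac{1.2^k+0.2^k}{2}$ and
$$\Lambda_q(k)=0.55\log\frac{8\cdot1.2^k+3\cdot0.2^k}{11}+0.45\log\frac{2\cdot1.2^k+7\cdot0.2^k}{9}.$$
The myopic exponent is about $0.263$. For $N=1$, the achievable share jumps from about $0.38$ to $1$ at $\theta\approx0.214$. With $p_L=0.01$ and $p_H=0.99$, the jump moves to $\theta\approx0.079$, while the myopic exponent is unchanged.

### 5.2 Preserving Average Latency and Incentives

Theorem 1(ii) assumes compliant users and may raise average latency. We now apply SPC to an existing policy $\pi$. All paths are open in every run, and the base rule restarts $\pi$ as if the network were empty. Runs have length $K=\lceil\log^2T\rceil$ and are separated by $D$ slots, except that the first run has a secret length uniform on $\{1,\dots,K+D\}$. Put
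$$c_0=\min\{q_{HH}(\alpha_H^{\kappa_a}-1),\ q_{LL}(1-\alpha_L^{\kappa_a})\},\qquad c_1=c_0(p_H-p_L).$$

**Theorem 2.** *Suppose $\kappa_a>1$ and $q_{HH}\ge q_{LH}$. Let $\pi$ be deterministic, independent of $T$, and have rests bounded by $R$. Set $k=\kappa_a+c_1^2/(Rh)$, choose $\theta\in(1/k,1/\kappa_a)$, and let $\eta=(k\theta-1)/2$. The resulting SPC policy satisfies:*

*(i) $W_T\le T^\theta$ w.h.p.*

*(ii) Its value of $\limsup_T\frac1T\mathbb E\sum_{t\le T}\ell_{\pi(t)}(t)$ is at most that of $\pi$.*

*(iii) If $\pi$ is myopic and the other users comply, no user can lower his ex ante expected latency by more than $O(1/\log T)$ through any rule based on his recommendation and arrival time.*

By Proposition 1, this shortens the worst trip by a power of $T$. Hiding the schedule is related to the use of uncertain arrival times for approximate incentive compatibility by Ramalingam, Bastani, and Roth (2026).

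## 6 Conclusion

We determined the trade-off between the use of risky paths and the worst trip in a crowdsourced congestion game. Myopic routing gains nothing in the exponent from its reports, whereas selective path closure attains the optimal trade-off. Rare hidden closures also improve on myopic routing at no asymptotic average cost. We do not claim that the exponent of Theorem 2 is the best one compatible with incentives, and finding that exponent remains open.

## A Proof of Lemma 1

Throughout the appendices, $c,C>0$ denote constants independent of time and $T$. We extend the stationary chains to all integer times.

### A.1 Two Basic Estimates

**Decoupling.** *Fix an interval $I$ on one risky path. Condition on any finite set of reports and any finite set of states outside $I$. The law of the states on $I$ is within a factor $q^{-3}$ of their law given only the prescribed reports inside $I$, where $q=\min q_{uv}$.*

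To see this, condition also on the two neighboring states $u,v$. The weight of a word $\sigma_1\dots\sigma_n$ on $I$ is then multiplied by $q_{u\sigma_1}q_{\sigma_nv}/\nu(\sigma_1)\in[q^2,q^{-1}]$, where $\nu$ is the stationary law. Normalize and average over $u,v$.

Decoupling also applies to adaptively collected reports. For a fixed seed, a transcript occurs exactly when the reports at its listed paths and times take its listed values. In particular, the paths remain independent given a transcript.

Second, the Perron–Frobenius theorem gives $\mathbb EA_n^k\le Ce^{n\Lambda_a(k)}$. Use subadditivity of $x^k$ for $k\le1$ and Minkowski's inequality for $k\ge1$. Whenever $k>0$ and $\Lambda_a(k)<0$, this yields
$$\mathbb E\Big(\sum_{s<t-D}A_i(s,t)\Big)^k\le Ce^{D\Lambda_a(k)}\qquad(D\ge0).\tag{3}$$

### A.2 The Growth Rates

Let $G_n(k)=\log\mathbb E[A_n^k\mid y(1),\dots,y(n)]$ for real $k$. By decoupling, this quantity is additive over adjacent intervals up to an error $C_0$ depending only on $q$. Kingman's subadditive ergodic theorem, applied to $G_n+C_0$, gives
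$$G_n(k)/n\to\Lambda_q(k)\ \text{ a.s.},\qquad \Lambda_q(k)\le(\mathbb EG_n(k)+C_0)/n.\tag{4}$$

Tilt the conditional law of the states by $A_n^k$. The result is an inhomogeneous Markov chain. Changing one state changes the weight of a word by a bounded factor, so its initial and transition probabilities are at least $c$, locally uniformly in $k$. Its covariances therefore decay geometrically.

The mean and variance of $\log A_n$ under this law are $G_n'(k)$ and $G_n''(k)$. Hence
$$G_n'(k)\le n(h-c),\qquad 0\le G_n''(k)\le Cn.$$
It follows that $\Lambda_q$ is convex and $C^1$, that $G_n'/n\to\Lambda_q'$ a.s., and that $\Lambda_q'<h$. Also $\Lambda_q(0)=0$ and $\Lambda_q'(0)=\mu$. The same argument without reports gives these properties for $\Lambda_a$.

The all-$H$ word has conditional probability at least $c^n$. Together with Jensen's inequality, this gives a constant $C_1$ such that
$$kh-C_1\le\Lambda_q(k)\le\Lambda_a(k)\le kh\qquad(k\ge0).\tag{5}$$
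So each function has a unique positive zero, and each derivative tends to $h$.

### A.3 Comparing the Zeros

Let $E_n$ be the event that the fraction of hazard reports exceeds its stationary mean by at most a small constant $\varepsilon$. Then $\Pr(E_n)\to1$.

If $\log A_n>\mu n/2$, the fraction of $H$ states exceeds $\nu(H)$ by a constant. Given such states, Hoeffding's inequality bounds the probability of $E_n$ by $e^{-cn}$, provided $\varepsilon$ is small. Therefore
$$\mathbb E[e^{G_n(\kappa_a)};E_n]=\mathbb E[A_n^{\kappa_a};E_n]\le e^{\kappa_a\mu n/2}+Ce^{-cn}.$$
Markov's inequality and (4) give $\Lambda_q(\kappa_a)<0$, so $\kappa_q>\kappa_a$.

For fixed $k>0$ and $n$, we have $\mathbb EG_n(k)\to kn\mu$ as the reports become exact. Choose $n$ with $kn\mu+C_0<0$. By (4), $\kappa_q>k$ for sufficiently accurate reports. ∎

### A.4 A Consequence for Later Use

We need a conditional large deviation bound of a standard kind (cf. Comets 1989). For $\bullet\in\{a,q\}$, let $I_\bullet(x)=\sup_{k\ge0}(kx-\Lambda_\bullet(k))$. By (5), this convex function is finite, and hence continuous, on $(0,h)$. For $x\in(0,h)$ and $\varepsilon>0$, we claim
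$$\Pr(A_n\ge e^{xn})\ge e^{-n(I_a(x)+\varepsilon)},\qquad 
\Pr\big(A_n\ge e^{xn}\mid y(1),\dots,y(n)\big)\ge e^{-n(I_q(x)+\varepsilon)}.\tag{6}$$
The first inequality holds for large $n$, and the second with probability tending to one.

Take $x'$ slightly above $x$, and $k>0$ with $\Lambda_\bullet'(k)=x'$. Under the tilted law, Chebyshev's inequality puts $\log A_n$ within $o(n)$ of $x'n$ with probability at least $1/2$. Undoing the tilt costs a factor $e^{-n(I_\bullet(x')+o(1))}$. Continuity of $I_\bullet$ proves (6).

## B Proof of Lemma 2

Suppose risky path $i$ is used at time $s$ with $m_i(s)\le V$, and is unused during $(s,t)$. Report likelihoods are bounded below, so $\mathbb E[\ell_i(s+1)\mid\mathcal F_{s+1}]\le C(V+1)$. Decoupling then gives
$$m_i(t)\le C(V+1)e^{(t-s)\Lambda_a(1)},\tag{7}$$
where $\Lambda_a(1)<0$. Before the first use of the path, $m_i(t)=0$.

**Myopic policy.** Here we can take $V=M$. After a bounded rest, (7) keeps $m_i(t)$ below $\alpha_L^N$ until the next use. Among any $N+1$ consecutive users avoiding path $i$, two share another path $j$. The second of them has $m_j\ge\alpha_L^N$, contrary to myopic choice.

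For Li and Duan's estimate, every multiplier lies in $[\alpha_L,\alpha_H]$. During a rest, the multipliers converge geometrically to $\bar\alpha=\mathbb E\alpha_i(t)$. Thus (7) holds with $\log\bar\alpha$ in place of $\Lambda_a(1)$, and the same argument applies.

**Social optimum for $N=1$.** The policy is optimal after every history it reaches. Comparison with always using path $0$ allows $V=M/(1-\rho)$.

Suppose that after a use at $s$, or from the start $s=0$, the next $2R$ users take path $0$. No reports arrive meanwhile, so this event is determined by $\mathcal F_{s+1}$. Send user $s+R$ to path $1$ instead, discard his report, and keep all other decisions.

He avoids a latency of at least one and, by (7), incurs expected latency $O(e^{R\Lambda_a(1)})$. Later safe users can only gain. Later risky users lose in total at most
$$\sum_{t>s+2R}\mathbb E[A_1(s+R,t)\mid\mathcal F_{s+1}]=O(e^{R\Lambda_a(1)}),$$
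and discounting only reduces this loss. For large $R$, this contradicts optimality. ∎

## C Proof of Proposition 1

For $\theta>1/\kappa_a$, choose $k\in(1/\theta,\kappa_a)$. By (1), (3) and a union bound, $\Pr(W_T>T^\theta)\le CT^{1-k\theta}\to0$.

For $0<\theta<1/\kappa_a$, put $x=\Lambda_a'(\kappa_a)\in(0,h)$, so that $I_a(x)=\kappa_ax$. Place $\Omega(T/\log T)$ disjoint intervals of length $\lceil\theta\log T/x\rceil$ in $(R,T-R]$. By (6) and decoupling, each has coefficient product at least $T^\theta$ on path $1$ with probability at least $T^{-\kappa_a\theta-o(1)}$, given the earlier intervals.

Since $\kappa_a\theta<1$, some interval has such a product w.h.p. The path is used within $R$ slots before it and within $R$ slots after it. By (1), $W_T\ge\alpha_L^{2R}T^\theta$. ∎

## D Proof of Lemma 3

Since $g'>g(\theta)$, some $k'\in(0,\kappa_a)$ satisfies $k'\theta-g'\Lambda_a(k')>1$. By (3), the probability that earlier runs contribute more than $T^\theta/2$ to some risky user's latency is at most $CT^{1-k'\theta+g'\Lambda_a(k')}\to0$.

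Let $n=O(\log^2T)$ bound the run length. If the current run contributes more than $T^\theta/2$, one of its terms in (1) exceeds $T^\theta/(2n)$. Given $\mathcal F_t^{\rm run}$, for a user sent to path $i$, this has probability at most
$$(2n)^kT^{-k\theta}Z_i(t)\le(2n)^kT^{-1-\eta}.$$
Sum over $t\le T$. Safe users have latency at most $M$. ∎

## E Proof of Theorem 1

### E.1 Proof of the Converse

We may assume $F(\theta)<1$, so $\theta<1/\kappa_q$. Write $b=b(\theta)$ and $g=g(\theta)$. If $f_T\ge F(\theta)+\varepsilon$, some risky path has share at least
$$\phi:=(F(\theta)+\varepsilon)/N>b/(b+g).$$
Fix one risky path. It suffices to show that, with probability tending to one, it has share below $\phi$ or $W_T>T^\theta$.

**Step 1: Choosing constants.** For $u>0$, define the convex function
$$J_\bullet(u)=uI_\bullet(\theta/u)=\sup_{k\ge0}\big(k\theta-u\Lambda_\bullet(k)\big).$$
At $u_\bullet=\theta/\Lambda_\bullet'(\kappa_\bullet)>\theta/h$, it is continuous and equals $\kappa_\bullet\theta<1$. Thus $\{J_\bullet\le1\}$ is an interval with $u_\bullet$ in its interior. By convexity, $J_\bullet<1$ throughout that interior.

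Solving the constraints $k\theta-1\le u\Lambda_\bullet(k)$ for $u$ shows that $b$ is the left endpoint for $J_q$, and $g$ is the right endpoint for $J_a$. Letting $k\to\infty$ shows that both intervals lie in $[\theta/h,\infty)$.

We can therefore choose $b'>b$ and $g'<g$, then $\theta'>\theta$ and $\eta\in(0,1/2)$, such that $\theta'/b',\,\theta'/g'\in(0,h)$ and
$$\frac{b'}{b'+g'}<\phi,\qquad b'I_q(\theta'/b')\le1-2\eta,\qquad g'I_a(\theta'/g')\le1-2\eta.\tag{8}$$
Choose $\delta>0$ so small that $d=\delta/\min\{b',g'\}<1/4$ and
$$\theta'(1-2d)+2\delta\log\alpha_L>\theta.\tag{9}$$

**Step 2: Changing the clock.** Divide time into cells of $n=\lfloor\delta\log T\rfloor$ slots, ignoring the last incomplete cell. Call a cell *active* if the path is used in it at least once, and *idle* otherwise. Give an active cell the width $n/(b'\log T)$ and an idle cell the width $n/(g'\log T)$. All widths are at most $d$.

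Lay the cells end to end on $[0,S]$, where $S=\Theta(T/\log T)$, and let $U$ be the union of the active cells. If the path's share is at least $\phi$, then at least a fraction $\phi-o(1)$ of the cells are active. By (8), $|U|\ge(\frac12+\gamma)S$ for a constant $\gamma>0$. Hence
$$|U\cap(U-1)|\ge2|U|-S-1\ge2\gamma S-1.$$
This is the one-distance case of the missing-differences problem (Cantor and Gordon 1973).

Choose $\Omega(T/\log T)$ points $z\in U\cap(U-1)$ at mutual distances at least $3$. The cells from the one containing $z$ to the one containing $z+1$ form a *window*. The windows are disjoint. Each has two active end cells and a bounded number of interior cells, whose total width lies in $[1-2d,1]$.

**Step 3: Discarding unusual reports.** Say that a cell of width $w$ *grows* if its coefficient product is at least $T^{\theta'w}$. By (6) and (8), the growth event for an idle cell has probability at least $T^{-(1-\eta)w}$ under the stationary law.

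Call a cell *ordinary* if the same bound, with the active width, holds conditionally on its own $n$ potential reports. This property does not depend on the policy. By (6), (8) and Markov's inequality, w.h.p. only $o(T/\log T)$ cells are not ordinary.

Discard every window that contains an active cell that is not ordinary. Outside an event of probability $o(1)$, a share of at least $\phi$ still leaves $cT/\log T$ windows.

**Step 4: Finding a jam.** We finish with a window count in the style of Erdős and Rényi (1970), made after all decisions are known. Condition on the seed, the full transcript, and all potential reports of our path in its active cells. This determines the remaining windows. For a fixed seed, the conditioning only prescribes report values, and on our path it covers every slot of the active cells and no slot of the idle cells.

Apply decoupling one cell at a time. Even given the states in earlier windows, all interior cells of a remaining window grow with probability at least $cT^{-(1-\eta)}$. The conditional probability that this happens in no window is at most $\exp(-cT^\eta/\log T)$.

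When it happens in some window, take a use $s$ in its first cell and a use $t$ in its last. By (1) and (9), user $t$ has latency at least
$$\alpha_L^{2n}\,T^{\theta'(1-2d)}>T^\theta.$$
This proves (i).

### E.2 Proof of Achievability

Note that $b(\theta)=\infty$ for $\theta>1/\kappa_q$. In either regime, we can choose $0<b'<b(\theta)$ and $g'>\max\{g(\theta),0\}$ with
$$\min\{1,Nb'/(b'+g')\}>F(\theta)-\varepsilon.$$
By (2), there are $k>\kappa_q$ and $\eta>0$ with $b'\Lambda_q(k)<k\theta-1-2\eta$.

Let $B=\lfloor b'\log T\rfloor$, and use periods of length $\max\{NB,B+D\}$. In each period, the $i$th block of $B$ slots is a run that opens only path $i$, and its base rule always chooses that path. This is an SPC policy, so Lemma 3 bounds $W_T$. Without alarms, its share tends to $\min\{1,Nb'/(b'+g')\}$.

It remains to show that alarms are rare. Number the slots of a run from $1$. Up to the alarm, every report of the run has been seen, so decoupling gives
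$$\log\mathbb E[A_i(s,t)^k\mid\mathcal F_t^{\rm run}]\le G_{t-1}(k)-G_s(k)+C.$$
By (4), $\max_{j\le B}|G_j(k)-j\Lambda_q(k)|=o(B)$ in probability. Since $\Lambda_q(k)>0$, w.h.p. all scores in the run are at most $T^{b'\Lambda_q(k)+\eta}$, which is below the alarm threshold.

By stationarity, this estimate is the same for every run. Markov's inequality shows that w.h.p. only a vanishing fraction of runs raise an alarm. ∎

## F Proof of Corollary 1

Since $J_a\le J_q$, the nondegenerate interval $\{J_q\le1\}$ lies inside $\{J_a\le1\}$. Hence $b<g$, and $F(\theta)<1$ for $N\le2$ and $\theta<1/\kappa_q$.

If $\theta\le h/C_1$, then (5) gives $k\theta-1\le(\theta/h)\Lambda_q(k)$. Letting $k\to\infty$ shows that $b(\theta)=\theta/h$. For $b'<\theta/h$, one run contributes at most $B\alpha_H^B=o(T^\theta)$ to any latency, so the alarm can be omitted.

Finally, let $g_0=1/\max_{k>0}(-\Lambda_a(k))$. By (2), $(1-\kappa_a\theta)g_0\le g(\theta)\le g_0$ for small $\theta$. In this range, $F(\theta)=1$ exactly when $(N-1)\theta/h\ge g(\theta)$. Thus $N\theta_N\to hg_0$. ∎

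## G Proof of Theorem 2

Part (i) is Lemma 3. For the other parts, we first bound the alarm probability.

### G.1 Alarms Are Rare

Consider $\pi$ running from time $1$ without alarms, and write $\kappa=\kappa_a$. Let $\psi$ be a positive right eigenvector of $(q_{uv}\alpha_v^\kappa)$ for the eigenvalue $1$. Then
$$\tilde q_{uv}=q_{uv}\alpha_v^\kappa\psi_v/\psi_u$$
is a stochastic matrix. Its diagonal entries show that $\tilde q_{uH}\ge q_{uH}+c_0$ for both states $u$.

Fix a risky path $i$ and a time $s$. Define a second law under which path $i$ uses $\tilde q$ for transitions into times after $s$. Let $\Gamma_t$ be its likelihood ratio on $\mathcal F_t$, so $\Gamma_{s+1}=1$. The likelihood ratio of the states before $t$ telescopes to $A_i(s,t)^\kappa$ times a ratio of entries of $\psi$. Hence
$$\mathbb E[A_i(s,t)^\kappa\mid\mathcal F_t]\le C\Gamma_t.\tag{10}$$

Let $x(r)$ and $\tilde x(r)$ be the probabilities of state $H$ at time $r$ given $\mathcal F_r$ under the two laws. Bayes' update is increasing in the prior. The transition update under $(q_{uv})$ is nondecreasing because $q_{HH}\ge q_{LH}$. By induction, $\tilde x(r)\ge x(r)+c_0$ for all $r>s$.

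Each use of path $i$ after $s$ therefore multiplies $\Gamma$ by the likelihood ratio of two Bernoulli laws whose means $p,\tilde p$ differ by at least $c_1$. The conditional mean of the square root of this ratio is
$$\sqrt{p\tilde p}+\sqrt{(1-p)(1-\tilde p)}\le\beta:=\sqrt{1-c_1^2}.$$
Other slots leave $\Gamma$ unchanged. If $n_t$ counts the uses of path $i$ in $(s,t)$, then $\Gamma_t^{1/2}\beta^{-n_t}$ is a supermartingale. Bounded rests give $\mathbb E\Gamma_t^{1/2}\le\beta^{\lfloor(t-s-1)/R\rfloor}$.

Since $A_i(s,t)^k\le e^{(k-\kappa)h(t-s)}A_i(s,t)^\kappa$ and $(k-\kappa)h=c_1^2/R$, (10) yields
$$\mathbb E\,Z_i(t)^{1/2}\le C\sum_{j\ge1}\big(e^{c_1^2}(1-c_1^2)\big)^{j/(2R)}<\infty,$$
uniformly in $t$. Run boundaries are independent of the stationary chains, so each run is a copy of this process until its alarm. The threshold is $T^\eta$. Thus a run raises an alarm with probability $O(KT^{-\eta/2})$.

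### G.2 Average Latency

Before an alarm, a user's latency equals his latency in the copy of $\pi$, plus a leftover from before the run. By (3) with exponent one, the expected leftover in slot $j$ of a run, summed over all paths, is at most $C\lambda^j$. Here $\lambda=\max\{\alpha,e^{\Lambda_a(1)}\}<1$.

Users between runs or after an alarm pay at most $M$. Let $V_K$ be the expected total latency of the first $K$ users under $\pi$. A run and its following closure then cost at most
$$V_K+O(1)+MD+O(K^2T^{-\eta/2})=V_K+o(K).$$
The first and last periods cost $O(K)$, because mean latencies are bounded. Summing over periods proves (ii).

### G.3 Incentives

Fix a user $t$ and a deviation rule. By the random first run, he arrives between runs with probability at most $D/(K+D)$. He is diverted by an alarm with probability $O(KT^{-\eta/2})$. In either case, deviating saves at most $M$.

Otherwise, his recommendation minimizes the conditional expected latency of the copy given $\mathcal F_t^{\rm run}$. That information also determines whether an alarm has occurred. His expected gain in this case is therefore at most the expected leftover.

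The leftover is zero in the first run. For each $j$, he occupies slot $j$ of a later run with probability at most $1/(K+D)$, so the expected leftover is $O(1/K)$. His total expected gain is $O(D/K)=O(1/\log T)$. ∎
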